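# A short derivation of the infinitesimal generator of measure-based diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure-based Gaussian correlation kernel of Bermanis, Wolf and Averbuch defines a diffusion that depends both on Euclidean distances and on a given measure. Their main theorem identifies its infinitesimal generator as a Laplacian with a drift. In this paper, we give a short, self-contained proof of this theorem. A transition of the diffusion consists of two Gaussian steps in $\mathbb R^n$. We treat them as one Gaussian step in $\mathbb R^{2n}$, so that the generator is read off from the Laplacian of one function at the origin. The proof gives the optimal convergence rate, locally uniformly. The same argument shows that the limit requires only one derivative of the density and two of the test function, instead of four of each.

*Keywords:* Diffusion maps; Measure-based kernel; Infinitesimal generator; Weighted Laplacian

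## 1. Introduction

Kernel methods describe a dataset through affinities between its points. In the diffusion maps method [3], the affinities are normalized to form a Markov operator, whose eigenfunctions serve as coordinates for the data. The geometric meaning of these coordinates is explained by the infinitesimal generator, which is the differential operator that emerges as the kernel scale tends to zero.

Bermanis, Wolf and Averbuch [2] introduced a version of this method in which the geometry is prescribed by a measure with density $q$. Their measure-based Gaussian correlation (MGC) kernel was later used for data representation [6] and data generation [4]. Their main result [2, Theorem 3.5] states that the generator is a constant multiple of $\Delta+\langle\nabla q/q,\nabla\,\cdot\,\rangle$. In this paper, we give a simpler proof of this result.

The original proof first finds an asymptotic form of the kernel. It factors the kernel through the midpoint of its two arguments and expands $q$ around this midpoint. However, the midpoint moves with the remaining integration variable, so three more expansions are needed [2, Eqs. (A.2)–(A.4)]. These produce terms in $\Delta q$ that cancel only after normalization. Expansions of composed kernels also appear in the analysis of alternating diffusion [8,10].

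The closest later results concern manifolds. Marshall and Coifman [5, Theorem 2] find the generator of a bi-stochastic kernel with a reference measure. Shen and Wu [7, Theorem 1] obtain the counterpart of the MGC formula for landmark diffusion on a closed manifold. The standard tool in this area is the expansion of a single kernel operator $G_\varepsilon$, due to Coifman and Lafon [3, Lemma 8]. The shortest route we know from this tool to the Euclidean theorem is to write the MGC integral operator as $f\mapsto G_\varepsilon(q\,G_\varepsilon f)$ and to iterate the expansion. However, the inner expansion must then be proved uniformly in the intermediate point, and intermediate points near the boundary need separate attention. After that, one still has to expand $G_\varepsilon(qf)$ and $G_\varepsilon(q\Delta f)$, carry the inner remainder through the outer integral, and cancel the terms in $\Delta q$.

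In our proof, nothing is iterated. We regard the two steps as a single variable in $\mathbb R^{2n}$ and expand at a single point of that space. Only the product rule is needed afterwards. The ingredients are known. The two-step structure appears in the matrix factorization of [2, Section 3] and is emphasized in [7]. Lemma 3.3 below is the classical bias computation of kernel smoothing [9], and it is the flat, pointwise case of [3, Lemma 8]. Subtracting $f(x)$ before integrating is customary for graph Laplacians [1]. Our contribution is the observation that this computation, carried out in dimension $2n$, already gives the whole theorem. We prove everything we use beyond standard calculus, and we do not address curved manifolds.

Section 2 fixes the notation. Section 3 proves the theorem, and Section 3.1 weakens its smoothness assumptions. Two examples in Section 4 show that the rate cannot be improved and that the formula can fail on the boundary.

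## 2. Problem setup

Let $\Omega\subset\mathbb R^n$ be compact, and let $q$ be a bounded probability density on $\Omega$. Functions on $\Omega$ are extended by zero to $\mathbb R^n$. For $\varepsilon>0$, the MGC kernel and its transition operator [2] are

$$
\tilde k_\varepsilon(x,y)\triangleq\int_\Omega e^{-\|x-r\|^2/\varepsilon}\,e^{-\|y-r\|^2/\varepsilon}\,q(r)\,dr,
\qquad
\tilde P_\varepsilon f(x)\triangleq\frac{\int_\Omega\tilde k_\varepsilon(x,y)f(y)\,dy}{\int_\Omega\tilde k_\varepsilon(x,y)\,dy}.
\tag{2.1}
$$

The infinitesimal generator is the pointwise limit $\mathcal Lf\triangleq\lim_{\varepsilon\to0}(f-\tilde P_\varepsilon f)/\varepsilon$. It is expressed through the Gaussian moments

$$
m_0\triangleq\int_{\mathbb R^n}e^{-\|u\|^2}du=\pi^{n/2},
\qquad
m_2\triangleq\int_{\mathbb R^n}e^{-\|u\|^2}u_1^2\,du=\frac{m_0}{2}.
$$

Since the formula for $\mathcal L$ divides by $q$, we consider it on the set

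$$
\Omega_+\triangleq\{x\in\operatorname{int}\Omega:\ q(x)>0\}.
$$

When $q$ is supported inside $\Omega$, or merely vanishes on $\partial\Omega$, this set contains every point at which the formula is defined. We also allow $q$ to be positive on $\partial\Omega$, but the formula can be false at such boundary points (see Section 4.2).

## 3. Infinitesimal generator

Theorem 3.1 is [2, Theorem 3.5], stated together with its convergence rate.

**Theorem 3.1.** *If $q,f\in C^4(\Omega)$, then on $\Omega_+$*

$$
\mathcal Lf=-\frac{m_2}{m_0}\left(\Delta f+\left\langle\frac{\nabla q}{q},\nabla f\right\rangle\right).
\tag{3.1}
$$

*Moreover, $(f-\tilde P_\varepsilon f)/\varepsilon=\mathcal Lf+O(\varepsilon)$ uniformly on compact subsets of $\Omega_+$.*

The proof is based on the Gaussian integrals

$$
I_\varepsilon[\Phi]\triangleq\int_{\mathbb R^{2n}}e^{-\|z\|^2}\,\Phi(\sqrt\varepsilon\,z)\,dz .
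$$

Lemma 3.2 writes $\tilde P_\varepsilon f-f$ as a ratio of two such integrals, and Lemma 3.3 evaluates them.

**Lemma 3.2.** *Let $f$ be bounded and measurable, and let $x\in\Omega$. For $z=(u,v)\in\mathbb R^n\times\mathbb R^n$, set*

$$
Q(z)\triangleq q(x+u)\,\mathbf 1_\Omega(x+u+v),
\qquad
F(z)\triangleq Q(z)\big(f(x+u+v)-f(x)\big).
$$

*Then $\tilde P_\varepsilon f(x)-f(x)=I_\varepsilon[F]/I_\varepsilon[Q]$.*

**Proof.** Subtracting $f(x)$ replaces $f(y)$ by $f(y)-f(x)$ in Eq. (2.1). In both double integrals, substitute $r=x+\sqrt\varepsilon\,u$ and $y=r+\sqrt\varepsilon\,v$. The product of the two Gaussians becomes $e^{-\|z\|^2}$, and the Jacobian $\varepsilon^n$ cancels in the ratio. $\square$

**Lemma 3.3.** *Let $\Phi$ be bounded and measurable on $\mathbb R^{2n}$, and $C^4$ on a ball $\|z\|\le\delta$. Then*

$$
I_\varepsilon[\Phi]=m_0^2\,\Phi(0)+\frac{\varepsilon}{2}\,m_0m_2\,\Delta\Phi(0)+O(\varepsilon^2).
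$$

*The implied constant depends only on $n$, $\delta$, and bounds for $\sup|\Phi|$ and for the $C^4$ norm of $\Phi$ on the ball.*

**Proof.** Let $T$ be the cubic Taylor polynomial of $\Phi$ at $0$. Then $|\Phi(z)-T(z)|\le C\|z\|^4$ on all of $\mathbb R^{2n}$, where $C$ depends only on the listed quantities. Inside the ball this is Taylor's theorem, and outside it holds because $\Phi$ is bounded and $T$ is cubic. Hence $I_\varepsilon[\Phi]=I_\varepsilon[T]+O(\varepsilon^2)$. We have $I_\varepsilon[1]=m_0^2$ and $I_\varepsilon[z_j^2]=\varepsilon m_0m_2$. Every other monomial of $T$ is odd in some coordinate, so it integrates to zero. $\square$

**Proof of Theorem 3.1.** Let $x\in\Omega_+$. The functions $Q$ and $F$ are bounded. Near $z=0$ the indicator equals $1$, so both are $C^4$ there and

$$
F(u,v)=q(x+u)\big(f(x+u+v)-f(x)\big).
$$

The second factor vanishes at the origin. Therefore $F(0)=0$, and the product rule gives

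$$
\Delta F(0)=\underbrace{q\Delta f+2\langle\nabla q,\nabla f\rangle}_{\Delta_uF(0)}+\underbrace{q\Delta f}_{\Delta_vF(0)},
$$

where $q$, $f$ and their derivatives are evaluated at $x$. By Lemmas 3.2 and 3.3,

$$
\frac{f(x)-\tilde P_\varepsilon f(x)}{\varepsilon}
=-\frac{m_0m_2\big(q\Delta f+\langle\nabla q,\nabla f\rangle\big)+O(\varepsilon)}{m_0^2\,q+O(\varepsilon)}.
$$

Since $q(x)>0$, this is Eq. (3.1) with error $O(\varepsilon)$.

If $x$ ranges over a compact set $S\subset\Omega_+$, take $\delta=\frac12\operatorname{dist}(S,\partial\Omega)$. For $\|z\|\le\delta$, the points $x+u$ and $x+u+v$ stay in a fixed compact subset of $\operatorname{int}\Omega$, so the constants in Lemma 3.3 do not depend on $x$. As $\min_Sq>0$, the error is uniform on $S$. $\square$

**Remark 3.4.** The unnormalized expansion of [2, Lemma 3.6] follows in the same way. At any interior point $x$, even one where $q(x)=0$, Lemma 3.3 with $\Phi(z)=Q(z)f(x+u+v)$ gives

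$$
\varepsilon^{-n}\int_\Omega\tilde k_\varepsilon(x,y)f(y)\,dy
=m_0^2\,qf+\varepsilon\,m_0m_2\Big(\tfrac12f\Delta q+\operatorname{div}(q\nabla f)\Big)+O(\varepsilon^2).
$$

In [2], the coefficient of $f\Delta q$ is printed as $1$ instead of $\frac12$. This does not affect the theorem there, because the term cancels after normalization.

### 3.1. Weaker smoothness

The proof of Theorem 3.1 is complete, and the rest of the paper is supplementary. Proposition 3.5 shows that the derivatives that appear in Eq. (3.1) suffice for the limit. The higher ones are needed only for the rate.

**Proposition 3.5.** *Let $q$ and $f$ be bounded and measurable, and let $x\in\Omega_+$. If $q$ is differentiable at $x$ and $f$ is twice differentiable at $x$, then Eq. (3.1) holds at $x$.*

**Proof.** Let $H$ be the Hessian of $f$ at $x$. Multiply the first-order expansion of $q(x+u)$ by the second-order expansion of $f(x+u+v)-f(x)$. The latter has no constant term, so $F(z)=T(z)+o(\|z\|^2)$ as $z\to0$, where

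$$
T(z)=\big(q+\langle\nabla q,u\rangle\big)\langle\nabla f,u+v\rangle+\tfrac12\,q\,\langle H(u+v),u+v\rangle .
$$

Since $F$ is bounded and $T$ is quadratic, we also have $|F(z)-T(z)|\le C\|z\|^2$ everywhere. Dominated convergence gives $\varepsilon^{-1}I_\varepsilon[F-T]\to0$ and $I_\varepsilon[Q]\to m_0^2\,q(x)$. Integrating the monomials of $T$ as in Lemma 3.3 gives

$$
I_\varepsilon[T]=\varepsilon\,m_0m_2\big(\langle\nabla q,\nabla f\rangle+q\Delta f\big).
$$

The claim now follows from Lemma 3.2. $\square$

## 4. Examples

In this section, we apply Lemma 3.2 to two test functions that show the limits of Theorem 3.1.

### 4.1. Sharpness of the rate

Let $q\in C^4(\Omega)$, fix $x\in\Omega_+$, and take $f(y)=\|y-x\|^4$. Then $\mathcal Lf(x)=0$ and $F(\sqrt\varepsilon z)=\varepsilon^2Q(\sqrt\varepsilon z)\|u+v\|^4$. By dominated convergence,

$$
\frac{\tilde P_\varepsilon f(x)-f(x)}{\varepsilon^2}\longrightarrow\frac1{m_0^2}\int_{\mathbb R^{2n}}e^{-\|z\|^2}\|u+v\|^4\,dz>0 .
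$$

Thus, the error $O(\varepsilon)$ in Theorem 3.1 cannot be replaced by $o(\varepsilon)$, whatever the density.

### 4.2. A measure that reaches the boundary

Let $\Omega=[0,1]$, $q\equiv1$, $f(y)=y$ and $x=0$. As $\varepsilon\to0$, the function $Q(\sqrt\varepsilon z)$ tends to the indicator of the wedge $W=\{u\ge0,\ u+v\ge0\}$. By dominated convergence,

$$
\frac{\tilde P_\varepsilon f(0)-f(0)}{\sqrt\varepsilon}\longrightarrow\frac{\int_We^{-\|z\|^2}(u+v)\,dz}{\int_We^{-\|z\|^2}\,dz}>0 .
$$

Hence the quotient that defines $\mathcal Lf(0)$ diverges. The restriction to interior points, which is implicit in the symmetric integrations of [2], is therefore necessary.

## 5. Conclusion

We derived the generator of the MGC diffusion from one change of variables, one Taylor estimate and the product rule. The computation also explains the form of the generator. Each of the two steps contributes a copy of $\Delta f$, while the drift comes only from the first step, at whose endpoint the density is evaluated. The term $\Delta q$ is multiplied by an increment of $f$ that vanishes at the origin, which is why one derivative of the density suffices.

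## References

[1] M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, *J. Comput. System Sci.* 74 (8) (2008) 1289–1308.

[2] A. Bermanis, G. Wolf, A. Averbuch, Diffusion-based kernel methods on Euclidean metric measure spaces, *Appl. Comput. Harmon. Anal.* 41 (1) (2016) 190–213.

[3] R.R. Coifman, S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (1) (2006) 5–30.

[4] O. Lindenbaum, J.S. Stanley III, G. Wolf, S. Krishnaswamy, Geometry-based data generation, arXiv:1802.04927, 2018.

[5] N.F. Marshall, R.R. Coifman, Manifold learning with bi-stochastic kernels, arXiv:1711.06711, 2017.

[6] M. Salhov, A. Bermanis, G. Wolf, A. Averbuch, Diffusion representations, arXiv:1511.06208, 2015.

[7] C. Shen, H.-T. Wu, Scalability and robustness of spectral embedding: landmark diffusion is all you need, arXiv:2001.00801, 2020.

[8] R. Talmon, H.-T. Wu, Latent common manifold learning with alternating diffusion: analysis and applications, arXiv:1602.00078, 2016.

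[9] M.P. Wand, M.C. Jones, *Kernel Smoothing*, Chapman and Hall, London, 1995.

[10] S.-Y. Yeh, H.-T. Wu, R. Talmon, M.-P. Tsui, Landmark alternating diffusion, arXiv:2404.19649, 2024.
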